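\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{mathtools}
\usepackage{amsthm, amssymb}
\usepackage{bm}
\usepackage[noadjust]{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ravg}{\bar{R}^{\star}_{\textnormal{u},\textnormal{s}}}
\newcommand{\Rman}{R_{\textnormal{MAN}}}
\newcommand{\KL}{\mathrm{KL}}

\title{Uncoded Symmetrically Selfish Caching Suffers Unbounded Losses Even Under Random Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In selfish coded caching, each of $K$ users stores only content from its own file demand set (FDS). For the symmetric FDS structure, where every file interests $\alpha$ users, Brunero and Elia showed that uncoded selfish placement can have a much larger worst-case load than standard coded caching, because its coding gain stays below $K/(K-\alpha)$. Their proof uses a vanishing fraction of the demands. How much of it survives when the requests are independent and uniform? We show that the unbounded loss survives, whereas the ceiling on the gain does not.

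Let $t$ be the cache redundancy, let $\alpha/K\le\delta<1$, and let $t/\alpha$ be bounded away from $1$. For large $t$, every uncoded selfish placement, with any zero-error delivery, needs at least $(\ln t)^{\kappa}$ times the standard load for most demands. The exponent $\kappa>0$ depends on $\delta$ and can be taken close to $1$ when $\delta$ is small. For every fixed integer $t\ge1$, as $K\to\infty$ with $\alpha/K\to\delta\in(0,1)$, the loss in average load is strict, although the acyclic index coding bound cannot detect it. In the same limit, a scheme built from projective planes attains an average coding gain of at least $\frac34t^{0.415}$.
\end{abstract}

\section{Introduction}

The coded caching scheme of Maddah-Ali and Niesen (MAN)~\cite{MAN} stores each bit of a library at $t$ users and then serves $t+1$ users per transmission. Under uncoded placement and with at least as many files as users, its worst-case load is optimal~\cite{WTP,YMA}. For a large library the optimal average load is essentially the same~\cite{YMA}, since all demands with distinct files create the same delivery problem. This equivalence breaks down when users have different interests and cache only what they may request. The side information then depends on the demand, and a worst-case converse need not describe a typical demand.

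\subsection{Selfish Caching Under Worst-Case and Random Demands}

The work in~\cite{CW} showed that selfish placement can be suboptimal already for two users. Brunero and Elia~\cite{BE,BElong} then introduced a symmetric file demand set (FDS) structure, where every file interests $\alpha$ of the $K$ users. They proved that uncoded selfish placement has worst-case load at least
\begin{equation}\label{eq:BE}
R_{\textnormal{LB}}=K\left(1-\frac t\alpha\right)\frac{(1-\alpha/K)t+1}{t+1}.
\end{equation}
For fixed $\alpha/K<1$, this has two consequences. The coding gain is below $K/(K-\alpha)$, and the loss with respect to the MAN scheme is unbounded. The proof averages acyclic index coding bounds over demands associated with circular permutations of the users. These make up only a fraction $(K-1)!/\binom{K-1}{\alpha-1}^K$ of all demands.

Less is known about average loads. The work in~\cite{CWP} found the optimal average load under uncoded selfish placement for two users. For a model with common and group-specific files, the work in~\cite{ZP} evaluated the average load of specific schemes, while~\cite{BEprofiles} gave a worst-case converse. We know of no earlier result on the optimal average load of the symmetric FDS structure with many users. Strong lower bounds are known for index coding on random graphs with scalar linear codes~\cite{GRW}. They do not apply here, because files may be arbitrarily long and delivery may be nonlinear.

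\subsection{Main Contributions}

We determine which of the two consequences of~\eqref{eq:BE} extends to uniformly random demands, keeping the placement uncoded and selfish.

First, we prove that the loss remains unbounded when $\alpha/K$ and $t/\alpha$ are bounded away from $1$. For most demands it is at least a power of $\ln t$, however large $K$ is compared with $t$. We also prove a strict loss at every fixed integer $t\ge1$ in the many-user limit. Acyclic bounds cannot give these results, since in that limit they return only the MAN load. Our argument replaces the bits that a user requests by bits that it caches, and then repeats this exchange.

Secondly, we show that the ceiling on the coding gain fails for random demands. With the usual symmetric selfish placement, the average gain in the many-user limit grows at least polynomially in $t$. Our upper and lower bounds on the gain do not match.

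The converse starts from the polymatroid bound for index coding~\cite{BKL,ABKSW} and the expansion of a polymatroid into a matroid~\cite{Helgason}. Its sampling estimate is of the kind used in~\cite{Karger}. The repeated shrinking of sets resembles the argument of~\cite{ALWZ}, and the conclusion is analogous to the logarithmic gain in the independence number of triangle-free graphs~\cite{AKS}. Index codes from projective planes appear in~\cite{BC}. Our scheme rests on showing that a random selfish delivery problem decomposes into such planes.

\subsection{Paper Outline}

Section~\ref{sec:model} describes the model and Section~\ref{sec:results} states the results. The converses are proved in Sections~\ref{sec:main} and~\ref{sec:strict} and illustrated in Section~\ref{sec:example}. Section~\ref{sec:scheme} gives the scheme, and Section~\ref{sec:conclusions} concludes.

\subsection{Notation}

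We write $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$. A \emph{$p$-sample} of a set contains each element independently with probability $p$. For a set function $\rho$ we write $\rho(\mc X\mid\mc Y)\coloneqq\rho(\mc X\cup\mc Y)-\rho(\mc Y)$. We let
\[
\KL(\theta\|\delta)\coloneqq\theta\ln\frac\theta\delta+(1-\theta)\ln\frac{1-\theta}{1-\delta}.
\]
We use the standard Chernoff--Hoeffding bounds for binomial variables, which also hold for hypergeometric variables~\cite{Hoeffding}.

\section{System Model}\label{sec:model}

A server holds $N$ independent, uniformly distributed files of $B$ bits. It broadcasts over an error-free link to $K$ users, each with a cache of $MB$ bits. We assume throughout that the cache redundancy $t\coloneqq KM/N$ is an integer. The first two definitions are those of~\cite{BE}.

\begin{definition}[The Symmetric $(K,\alpha,F)$ FDS Structure]
The library has one file $W_{f,\mc S}$ for each $f\in[F]$ and each $\alpha$-subset $\mc S\subseteq[K]$, so that $N=F\binom K\alpha$. The FDS $\mc F_k$ of user $k$ consists of the $\alpha N/K$ files with $k\in\mc S$.
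\end{definition}

\begin{definition}[Uncoded and Selfish Cache Placement]
A placement is uncoded and selfish if each user $k$ stores a subset of the bits of the files in $\mc F_k$. In the \emph{symmetric} placement, $W_{f,\mc S}$ is cut into equal subfiles indexed by the $t$-subsets $\mc T\subseteq\mc S$, and subfile $\mc T$ is stored by the users in $\mc T$.
\end{definition}

User $k$ requests the file $W_{f_k,\mc D_k}\in\mc F_k$. The demand is $(\bm d,\bm f)$, with $\bm d=(\mc D_1,\dots,\mc D_K)$ and $\bm f=(f_1,\dots,f_K)$. Given a placement, let $R(\bm d,\bm f)B$ be the least length of a broadcast message from which all users decode with zero error. The message may be any function of the library.

\begin{definition}[Average Load and Average Coding Gain]
Let each user $k$ choose its file from $\mc F_k$ uniformly and independently. The optimal average load $\Ravg$ is the infimum of $\E R(\bm d,\bm f)$ over $B$ and over all uncoded and selfish placements. For $t<\alpha$, the average coding gain is $\bar G\coloneqq K(1-t/\alpha)/\Ravg$.
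\end{definition}

Thus the sets $\mc D_k$ are independent, and $\mc D_k$ is uniform among the $\alpha$-sets containing $k$. Our benchmark is the unselfish MAN scheme, which serves every demand with load $\Rman=(K-t)/(t+1)$.

\begin{example}[The Symmetric $(7,3,1)$ FDS Structure]\label{ex:fano}
Take the symmetric placement with $t=2$ and the demand $\mc D_k=\{k,k+1,k+3\}$, with indices modulo $7$. User $k$ misses one subfile $w_k$ of size $B/3$, which is cached by users $k+1$ and $k+3$. No two users cache each other's missing subfiles. However, user $k$ can decode from $w_k\oplus w_{k-1}\oplus w_{k-3}$, and these seven sums span a space of dimension four. This demand can therefore be served with load $4/3$, whereas $R_{\textnormal{LB}}=5/3$.
\end{example}

\section{Main Results}\label{sec:results}

For $\delta\in(0,1)$, define
\begin{equation}
\kappa(\delta)\coloneqq\sup_{\delta<\theta<1}\frac{\ln\theta}{\ln\theta+\ln\left(1-e^{-\KL(\theta\|\delta)}\right)}\in(0,1].
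\end{equation}
The choice $\theta=0.65$ gives $\kappa(0.4)>1/6$, and the choice $\theta=1/2$ shows that $\kappa(\delta)\to1$ as $\delta\to0$.

\begin{theorem}\label{thm:main}
Fix $\delta,\mu,\varepsilon\in(0,1)$ and $0<\kappa<\kappa(\delta)$. There is a $t_0$ such that the following holds for every symmetric $(K,\alpha,F)$ FDS structure with $\alpha\le\delta K$ and $t_0\le t\le\mu\alpha$. Every uncoded and selfish placement satisfies
\begin{equation}
\Pr\left[R(\bm d,\bm f)\ge(\ln t)^\kappa\frac Kt\right]\ge1-\varepsilon.
\end{equation}
Moreover, $\Ravg\ge(\ln t)^\kappa K/t\ge(\ln t)^\kappa\Rman$.
\end{theorem}

The threshold $t_0$ given by our proof is large. The next bound is explicit and covers small $t$.

\begin{theorem}\label{thm:strict}
For $\alpha\in[2:K-2]$ and $t\in[\alpha-1]$,
\begin{equation}
\Ravg\ge\frac K{t+1}\left(1+\frac{1-(\alpha/K)^t}{4t^2+2t+1}\right)-\frac{4K}\alpha.
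\end{equation}
\end{theorem}

The third result limits how much of~\eqref{eq:BE} can be carried over to random demands.

\begin{theorem}\label{thm:scheme}
Fix an integer $r\ge0$, and let $K\to\infty$ with $\alpha/K\to\delta\in(0,1)$. Uniformly in $F$ and in $t\in[2^r:\alpha-1]$, the symmetric placement gives
\begin{equation}
\Ravg\le(1+o(1))\,\frac{3^r+1}{4^r+2^r+1}\,K\left(1-\frac t\alpha\right).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:gain}
Fix $t\ge1$, and let $K\to\infty$ with $\alpha/K\to\delta\in(0,1)$. Then
\begin{equation}
\tfrac34\,t^{2-\log_23}\le\liminf\bar G\le\limsup\bar G<t+1.
\end{equation}
For each $\kappa\in(0,\kappa(\delta))$ and all large enough $t$, we also have $\limsup\bar G\le t/(\ln t)^\kappa$.
\end{corollary}
\begin{proof}
With $r=\lfloor\log_2t\rfloor$, the gain in Theorem~\ref{thm:scheme} is asymptotically at least $(4/3)^r\ge\frac34t^{2-\log_23}$. The upper bounds follow from Theorems~\ref{thm:strict} and~\ref{thm:main}.
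\end{proof}

The following proposition shows that the acyclic method of~\cite{WTP,BE} cannot establish either upper bound.

\begin{proposition}\label{prop:acyclic}
In the limit of Corollary~\ref{cor:gain}, consider the symmetric placement. With probability $1-o(1)$, every acyclic set of subfiles in the side information graph has total size at most $(1+o(1))\Rman B$.
\end{proposition}
\begin{proof}
The requested files are distinct with probability $1-o(1)$. Fix $\eta>0$. Call user $k$ exceptional for $\mc U\subseteq[K]$ if
\[
|(\mc D_k\setminus\{k\})\cap\mc U|>(|\mc U|/K+\eta)(\alpha-1).
\]
For a given $\mc U$, these events are independent and each has probability $e^{-\Omega(K)}$. Except with probability $4^Ke^{-\Omega(K^2)}$, no $\mc U$ has more than $\eta^2K$ exceptional users.

Given an acyclic set, the users can be ordered so that each subfile in the set is cached only by users later than its requester. Cut this order into $\lceil1/\eta\rceil$ nearly equal intervals. For each interval, let $\mc U$ consist of that interval and all later ones. A nonexceptional user in position $i$ contributes at most $(1-i/K+3\eta)^tB$ bits. The total is thus at most $KB\left(1/(t+1)+O(\eta)\right)$, and $\eta$ is arbitrary.
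\end{proof}

\subsection{Main Proof}\label{sec:main}

We prove Theorem~\ref{thm:main}, beginning with some facts that are also used for Theorem~\ref{thm:strict}.

A \emph{missing bit} $w$ with \emph{owner} $k$ is a bit of the file requested by user $k$ that this user does not cache. Its \emph{support} $\mc H_w$ consists of $k$ and the users that cache $w$. Selfishness gives
\begin{equation}\label{eq:selfish}
\mc H_w\subseteq\mc D_k\quad\text{whenever $k$ owns $w$.}
\end{equation}
Let $x_j$ be the fraction of library bits cached by exactly $j$ users, so that $\sum_jx_j=1$ and $\sum_jjx_j\le t$. Such a bit is uncached by $\alpha-j$ interested users, and each of them requests its file with probability $K/(\alpha N)$. Counting bits once per owner, we get
\begin{equation}\label{eq:mass}
\E\,|\{w:|\mc H_w|=j+1\}|=KBx_j(1-j/\alpha).
\end{equation}
For $\alpha\in[2:K-2]$, the expected number of users whose file is also requested by another user is at most
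\begin{equation}\label{eq:repeat}
K(\alpha-1)\Big/\binom{K-1}{\alpha-1}\le2.
\end{equation}

\subsubsection{Constructing the Matroid Bound}

Fix a placement and a demand, and write $R=R(\bm d,\bm f)$. Let $\Omega$ be any set of missing bits from files that are requested only once.

For $L\ge1$, let $\mc E=\Omega\times[L]$. Each copy of a bit keeps the owner and support of that bit. For $\mc X\subseteq\mc E$ put $\|\mc X\|\coloneqq|\mc X|/(LB)$. Let $\mc V_k$ be the set of elements owned by $k$, and for $\mc A\subseteq[K]$ let
\[
\mc E_{\mc A}\coloneqq\{w\in\mc E:\mc H_w\cap\mc A=\emptyset\}.
\]

\begin{lemma}\label{lem:matroid}
For some $L$ there is a matroid on $\mc E$ whose rank function, divided by $LB$ and denoted by $\rho$, satisfies
\[
\rho(\mc E)\le R,\qquad\rho(\mc V_k\mid\mc E_{\{k\}})=\|\mc V_k\|\quad\text{for all }k\in[K].
\]
\end{lemma}
\begin{proof}
We first work on $\Omega$ itself. Let $X$ be the broadcast message. For $\mc X\subseteq\Omega$, let $W_{\mc X^c}$ denote all library bits outside $\mc X$, and put
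\[
h(\mc X)\coloneqq H(X\mid W_{\mc X^c})=H(X,W_{\mc X^c})-NB+|\mc X|.
\]
This function is nondecreasing and submodular, with $h(\emptyset)=0$, $h(\{w\})\le1$ and $h(\Omega)\le RB$. The bits outside $\mc V_k\cup\mc E_{\{k\}}$ include the whole cache of user $k$. Hence decodability gives $h(\mc V_k\mid\mc E_{\{k\}})=|\mc V_k|$.

All these conditions are linear with integer coefficients, so they have a rational solution $h'$. Choose $L$ such that $g=Lh'$ is integer valued, and define
\[
LB\,\rho(\mc X)\coloneqq\min_{\mc Y\subseteq\Omega}\left\{g(\mc Y)+|\mc X\setminus(\mc Y\times[L])|\right\},\qquad\mc X\subseteq\mc E.
\]
The right side is a nonnegative integer, is nondecreasing in $\mc X$, and is at most $|\mc X|$. Taking the union and the intersection of two minimizers shows that it is submodular. It is therefore a matroid rank function. Since $g(\mc Z)\le g(\mc Y)+L|\mc Z\setminus\mc Y|$, its value on $\mc Z\times[L]$ is $g(\mc Z)$. Both claims follow.
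\end{proof}

Write $\rho_k(\cdot)\coloneqq\rho(\cdot\mid\mc E_{\{k\}})$, and call $\mc X$ \emph{$k$-independent} if $\rho_k(\mc X)=\|\mc X\|$. These are the independent sets of a contracted matroid. The set $\mc V_k$ is $k$-independent, and every element of a $k$-independent set has $k$ in its support.

\begin{lemma}\label{lem:facts}
The function $\rho$ has the following properties.
\begin{enumerate}
\item[(a)] Consider an ordered set of users and sets $\mc P_k,\mc J_k,\mc Y\subseteq\mc E$. If each $\mc J_k$ contains $\mc Y$ and all $\mc P_j$ with $j$ later than $k$, then $\rho(\bigcup_k\mc P_k\mid\mc Y)\ge\sum_k\rho(\mc P_k\mid\mc J_k)$.
\item[(b)] Let $\mc X,\mc Y$ be fixed. If a random subset $\mc X'\subseteq\mc X$ contains each element with probability at least $p$, then $\E\rho(\mc X'\mid\mc Y)\ge p\,\rho(\mc X\mid\mc Y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), add the sets $\mc P_k$ to $\mc Y$ from last to first and use submodularity. For (b), fix a maximal subset of $\mc X$ that is independent after contracting $\mc Y$, and count its elements in $\mc X'$.
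\end{proof}

With $\mc P_k\subseteq\mc V_k$ and $\mc J_k=\mc E_{\{k\}}$, part (a) is the acyclic bound. We will apply it to sets $\mc P_k$ that contain bits owned by other users.

\subsubsection{Selecting the Regular Bits}

Since $\kappa<\kappa(\delta)$, we can choose constants $\delta<\theta<\sigma<1$ and $q\in(0,1)$ such that, with $\lambda\coloneqq\KL(\theta\|\delta)$,
\begin{equation}\label{eq:constants}
\frac{e^{-\lambda}}{1-q}<1,\qquad\kappa'\coloneqq\frac{\ln\sigma}{\ln(\sigma q)}>\kappa.
\end{equation}
Put
\[
v\coloneqq\frac{1-\mu}2,\qquad s\coloneqq\left\lceil\frac tv\right\rceil,\qquad m_i\coloneqq(\sigma q)^i\,\frac{\ln s}{2\lambda}.
\]
Let $\ell$ be the largest index with $m_\ell\ge(\ln\ln s)^2$. It exists for large $t$, and $\ell=O(\ln\ln s)$. In the rest of this subsection, asymptotic notation refers to $t\to\infty$ and is uniform in $K$, $\alpha$, $F$ and the placement.

Call a missing bit $w$ \emph{regular} if $|\mc H_w|\le s$ and if, for all $i\in[0:\ell]$ and all $\mc G\subseteq\mc H_w$ with $|\mc G|\le m_i$,
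\begin{equation}\label{eq:regular}
|\{j\in\mc H_w:|\mc G\cap\mc D_j|>\theta m_i\}|\le3se^{-\lambda m_i}.
\end{equation}

\begin{lemma}\label{lem:regular}
With probability $1-o(1)$, at least $vKB/2$ regular bits belong to files that are requested only once.
\end{lemma}
\begin{proof}
Let $Y_kB$ be the number of missing bits of user $k$ with $|\mc H_w|\le s$. The variables $Y_k\in[0,1]$ are independent. By~\eqref{eq:mass} and Markov's inequality,
\[
\sum_k\E Y_k\ge K(1-t/\alpha-t/s)\ge vK.
\]
Since $K\ge t$, Chebyshev's inequality gives $\sum_kY_k\ge3vK/4$ with probability $1-o(1)$.

Condition on the request of user $k$, and fix one of these bits $w$, an index $i$ and a set $\mc G$ as in~\eqref{eq:regular}. For $j\in\mc H_w\setminus(\mc G\cup\{k\})$, the variables $|\mc G\cap\mc D_j|$ are independent and hypergeometric, with at most $m_i$ draws and success fraction $(\alpha-1)/(K-1)\le\delta$. Each exceeds $\theta m_i$ with probability at most $e^{-\lambda m_i}$. Because $se^{-\lambda m_i}\ge\sqrt s$, the probability that more than $2se^{-\lambda m_i}$ of them do so is at most $e^{-\sqrt s/3}$. The omitted users number at most $m_0+1\le\sqrt s$.

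A union bound now shows that $w$ fails to be regular with probability at most
\[
(\ell+1)(s+1)^{m_0}e^{-\sqrt s/3}=o(1).
\]
Together with~\eqref{eq:repeat}, this shows that the expected number of counted bits that are irregular or lie in repeated files is $o(KB)$. Markov's inequality completes the proof.
\end{proof}

Fix a demand for which the conclusion of Lemma~\ref{lem:regular} holds, and apply Lemma~\ref{lem:matroid} to those regular bits. Then $\sum_k\|\mc V_k\|\ge vK/2$. All further randomness in this subsection is auxiliary.

\subsubsection{Constructing the Exchange Step}

For $\mc A\subseteq[K]$ and $m>0$, define
\begin{align}
\mc C_k(\mc A,m)&\coloneqq\{w\in\mc E:\mc H_w\cap\mc A\subseteq\mc D_k,\ |\mc H_w\cap\mc A|\le m\},\\
\Phi(\mc A,m)&\coloneqq\frac1K\sum_{k\in[K]}\min\{1,\rho_k(\mc C_k(\mc A,m))\}.
\end{align}
Passing from $\mc A$ to a $q$-sample shrinks an intersection $\mc H_w\cap\mc A$ by a factor of about $q$. The next lemma shows that, when $R$ is small, we gain a further factor $\sigma$ by exchanging elements.

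\begin{lemma}\label{lem:exchange}
Let $m=m_i$ with $i\in[0:\ell]$, let $\mc A\subseteq[K]$, and let $\mc A'$ be a $q$-sample of $\mc A$. Then
\begin{equation}\label{eq:exchange}
\E\Phi(\mc A',\sigma qm)\ge\Phi(\mc A,m)-2\sqrt{\frac{3sR}K}\left(\frac{e^{-\lambda}}{1-q}\right)^{m/2}-e^{-2(\sigma-\theta)^2q^2m}.
\end{equation}
\end{lemma}
\begin{proof}
For each $k$, choose a $k$-independent set $\mc Q_k\subseteq\mc C_k(\mc A,m)$ with $\|\mc Q_k\|=\min\{1,\rho_k(\mc C_k(\mc A,m))\}$. Draw users $j_1,j_2,\dots$ uniformly, independently of each other and of $\mc A'$. For an integer $n\ge0$ to be chosen later, put $\mc B=\mc Q_{j_1}\cup\dots\cup\mc Q_{j_n}$, so that $\|\mc B\|\le n$.

\emph{The sample nearly spans each $\mc Q_k$.} Fix $\mc A'$ and add the sets $\mc Q_{j_1}\cap\mc E_{\mc A'},\mc Q_{j_2}\cap\mc E_{\mc A'},\dots$ one at a time. The expected rank increments are nonincreasing by exchangeability and submodularity, and their sum is at most $R$. The increment at step $n+1$ therefore satisfies
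\begin{equation}\label{eq:sample}
\frac1K\sum_k\E\rho(\mc Q_k\cap\mc E_{\mc A'}\mid\mc B\cap\mc E_{\mc A'})\le\frac R{n+1}.
\end{equation}
Let $\mc B_k\coloneqq\mc B\cap\mc E_{\mc A'\setminus\mc D_k}$. This set contains $\mc B\cap\mc E_{\mc A'}$, so the $k$-th rank in~\eqref{eq:sample} is at least $\rho_k(\mc Q_k\cap\mc E_{\mc A'}\mid\mc B_k)$.

Now condition on $\mc B$ and $\mc A'\setminus\mc D_k$. This fixes $\mc B_k$, while $\mc A'\cap\mc D_k$ remains a $q$-sample of $\mc A\cap\mc D_k$. By the definition of $\mc C_k(\mc A,m)$, each element of $\mc Q_k$ lies in $\mc E_{\mc A'}$ with conditional probability at least $(1-q)^m$. Lemma~\ref{lem:facts}(b) and~\eqref{eq:sample} give
\begin{equation}\label{eq:span}
\frac1K\sum_k\E\rho_k(\mc Q_k\mid\mc B_k)\le\frac a{n+1},\qquad a\coloneqq(1-q)^{-m}R.
\end{equation}

\emph{Few sampled elements have a large overlap with $\mc D_k$.} Let
\[
\mc X_k\coloneqq\{w\in\mc B:k\in\mc H_w,\ |\mc H_w\cap\mc A\cap\mc D_k|>\theta m\}.
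\]
Every $w\in\mc B$ has $|\mc H_w\cap\mc A|\le m$. Applying~\eqref{eq:regular} with $\mc G=\mc H_w\cap\mc A$ yields
\begin{equation}\label{eq:bad}
\frac1K\sum_k\|\mc X_k\|\le bn,\qquad b\coloneqq\frac{3se^{-\lambda m}}K.
\end{equation}

\emph{The exchange.} As a function of $\mc B$ and $\mc A'\setminus\mc D_k$ only, choose a $k$-independent set $\mc Q'_k\subseteq\mc B_k\setminus\mc X_k$ with
\[
\|\mc Q'_k\|=\min\{1,\rho_k(\mc B_k\setminus\mc X_k)\}\ge\|\mc Q_k\|-\rho_k(\mc Q_k\mid\mc B_k)-\|\mc X_k\|.
\]
Each $w\in\mc Q'_k$ satisfies $\mc H_w\cap\mc A'\subseteq\mc D_k$ because $w\in\mc B_k$. It also has $k\in\mc H_w$ and $w\notin\mc X_k$. Conditionally, $|\mc H_w\cap\mc A'|$ is therefore binomial with at most $\theta m$ trials and success probability $q$. By Hoeffding's inequality, $w$ belongs to $\mc C_k(\mc A',\sigma qm)$ except with probability at most $e^{-2(\sigma-\theta)^2q^2m}$.

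Averaging over $k$ and using~\eqref{eq:span} and~\eqref{eq:bad}, we obtain
\[
\E\Phi(\mc A',\sigma qm)\ge\Phi(\mc A,m)-\frac a{n+1}-bn-e^{-2(\sigma-\theta)^2q^2m}.
\]
For $n=\lfloor\sqrt{a/b}\rfloor$ we have $a/(n+1)+bn\le2\sqrt{ab}$, which gives~\eqref{eq:exchange}.
\end{proof}

\subsubsection{Bounding the Load}

We show that $R\ge2(\ln t)^\kappa K/t$ for large $t$. Since $\kappa<1$, we may assume that $R\le(K/s)\ln s$.

Let $\mc A_0$ be an $m_0/(2s)$-sample of $[K]$, and let $\mc A_{i+1}$ be a $q$-sample of $\mc A_i$. A support meets $\mc A_0$ in more than $m_0$ users with probability at most $e^{-m_0/6}$. Since $\mc V_k$ is $k$-independent and $\|\mc V_k\|\le1$, the selfishness condition~\eqref{eq:selfish} gives
\[
\E\Phi(\mc A_0,m_0)\ge v/2-o(1).
\]
Apply Lemma~\ref{lem:exchange} $\ell$ times. By~\eqref{eq:constants}, the total error is $O\bigl(\ell\sqrt{\ln s}\,e^{-c(\ln\ln s)^2}\bigr)=o(1)$ for some constant $c>0$. Hence $\E\Phi(\mc A_\ell,m_\ell)\ge v/4$ for large $t$.

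Finally, let $\mc A^*$ be a $1/(2m_\ell)$-sample of $\mc A_\ell$. It is a $p$-sample of $[K]$, where
\[
p=\frac{m_0}{2s}\cdot\frac{q^\ell}{2m_\ell}=\frac{\sigma^{-\ell}}{4s}.
\]
Given $\mc A_\ell$, each element of $\mc C_k(\mc A_\ell,m_\ell)$ lies in $\mc E_{\mc A^*}$ with probability at least $1/2$. Lemma~\ref{lem:facts}(b) gives $\sum_k\E\rho_k(\mc E_{\mc A^*})\ge vK/8$.

Apply Lemma~\ref{lem:facts}(a) to the users in $\mc A^*$, with $\mc P_k=\mc E_{\mc A^*\setminus\{k\}}$, $\mc J_k=\mc E_{\{k\}}$ and $\mc Y=\emptyset$. The event $k\in\mc A^*$ is independent of $\mc A^*\setminus\{k\}$, so
\begin{equation}
R\ge\E\sum_{k\in\mc A^*}\rho_k(\mc E_{\mc A^*\setminus\{k\}})=p\sum_{k\in[K]}\E\rho_k(\mc E_{\mc A^*\setminus\{k\}})\ge\frac{vK}{32s}\,\sigma^{-\ell}.
\end{equation}
Here $s=O(t)$ and $\sigma^{-\ell}=(m_0/m_\ell)^{\kappa'}=(\ln t)^{\kappa'-o(1)}$. Since $\kappa'>\kappa$, we get $R\ge2(\ln t)^\kappa K/t$ for large $t$. By Lemma~\ref{lem:regular}, this holds for a fraction $1-o(1)$ of the demands, which proves both assertions of Theorem~\ref{thm:main}. \qed

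\subsection{Proof of the Explicit Bound}\label{sec:strict}

We prove Theorem~\ref{thm:strict} with a single exchange. Fix a demand, and apply Lemma~\ref{lem:matroid} to all missing bits of files requested only once. Define
\begin{gather*}
\mc E^-\coloneqq\{w:|\mc H_w|\le t\},\qquad\mc V_k^-\coloneqq\mc V_k\cap\mc E^-,\qquad\mc V_k^+\coloneqq\mc V_k\setminus\mc E^-,\\
\mc G_k\coloneqq\{w:|\mc H_w|\le t+1,\ |\mc H_w\cap\mc D_k|\le t\}.
\end{gather*}
Then $\mc G_k\supseteq\mc E^-$, and $\mc G_k\cap\mc V_k^+=\emptyset$ by~\eqref{eq:selfish}. Put
\[
z_k\coloneqq\|\mc V_k^+\|-\rho_k(\mc V_k^+\mid\mc G_k),\qquad z\coloneqq\sum_kz_k,\qquad R_0\coloneqq\frac1{LB}\sum_{w\in\mc E}\frac1{|\mc H_w|}.
\]
We derive one bound that increases with $z$ and one that decreases with $z$. Both order the users by independent uniform labels in $[0,1]$. Let $\mc A_k$ now denote the set of users before $k$.

\subsubsection{The Bound With an Exchange}

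Lemma~\ref{lem:facts}(a) gives $R\ge\sum_k\E\rho_k(\mc E_{\mc A_k})$. From $\rho_k(\mc G_k\cup\mc V_k)\ge\|\mc V_k\|$ we get $\rho_k(\mc G_k)\ge\|\mc V_k^-\|+z_k$. Hence there is a set $\mc O_k\subseteq\mc G_k\setminus\mc V_k$ with $\|\mc O_k\|=z_k$ such that $\mc V_k^-\cup\mc O_k$ is $k$-independent.

Condition on the label of $k$ being $1-y$, and reveal $\mc A_k\setminus\mc D_k$. The set $\mc O'_k\coloneqq\mc O_k\cap\mc E_{\mc A_k\setminus\mc D_k}$ satisfies $\E\|\mc O'_k\|\ge y^tz_k$. Extend $\mc V_k^-\cup\mc O'_k$ by elements of $\mc V_k^+$ to a $k$-independent set of size $\|\mc V_k\|$. In effect, $\mc O'_k$ replaces equally many elements of $\mc V_k^+$.

Now reveal $\mc A_k\cap\mc D_k$. An element $w\in\mc V_k$ lies in $\mc E_{\mc A_k}$ with probability $y^{|\mc H_w|-1}$, which is at most $y^t$ on $\mc V_k^+$. An element of $\mc O'_k$ does so with probability at least $y^{t-1}$. Therefore
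\begin{equation}\label{eq:I}
R\ge R_0+z\int_0^1y^t(y^{t-1}-y^t)\,dy=R_0+\frac z{2t(2t+1)}.
\end{equation}

\subsubsection{The Bound With Reduced Side Information}

Lemma~\ref{lem:facts}(a), with $\mc P_k=\mc V_k^-\cap\mc E_{\mc A_k}$ and $\mc J_k=\mc E_{\{k\}}$, gives
\[
\rho(\mc E^-)\ge\frac1{LB}\sum_{w\in\mc E^-}\frac1{|\mc H_w|}.
\]
To bound $\rho(\mc E\mid\mc E^-)$, use the same lemma with $\mc Y=\mc E^-$ and $\mc J_k=\mc E_{\{k\}}\cup\mc G_k$. After removing a subset of normalized size $z_k$, the set $\mc V_k^+$ is independent in the contraction by $\mc J_k$. Let $\mc P_k$ consist of the remaining elements that lie in $\mc J_j$ for all $j\in\mc A_k$.

A remaining element $w$ with $|\mc H_w|>t+1$ belongs to $\mc P_k$ with probability $1/|\mc H_w|$. If $|\mc H_w|=t+1$, the probability is $1/(n_w+1)$, where $n_w$ counts the users $j$ that cache $w$ and have $\mc H_w\subseteq\mc D_j$. Adding the two bounds gives
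\begin{equation}\label{eq:II}
R\ge R_0+\Delta-z,\qquad\Delta\coloneqq\frac1{LB}\sum_{w:|\mc H_w|=t+1}\left(\frac1{n_w+1}-\frac1{t+1}\right).
\end{equation}

\subsubsection{Averaging and Optimizing the Placement}

Eliminating $z$ from~\eqref{eq:I} and~\eqref{eq:II} yields
\[
R\ge R_0+\frac\Delta{4t^2+2t+1}.
\]
Each missing bit contributes at most $1/B$ to the right side. By~\eqref{eq:repeat}, extending the sums to the missing bits of repeated files adds at most $2$ to its expectation.

Given the owner's request, $n_w$ is binomial with $t$ trials and success probability $\pi=\prod_{i=1}^t\frac{\alpha-i}{K-i}\le(\alpha/K)^t$. Hence
\[
\E\frac1{n_w+1}=\frac1{t+1}\sum_{i=0}^t(1-\pi)^i\ge\frac{2-(\alpha/K)^t}{t+1}.
\]
Put $\xi\coloneqq(1-(\alpha/K)^t)/(4t^2+2t+1)$. Using~\eqref{eq:mass}, we obtain
\begin{equation}\label{eq:avg}
\E R\ge K\sum_jx_j\left(1-\frac j\alpha\right)\frac{1+\xi\mathbf 1_{j=t}}{j+1}-2\ge K\sum_jx_j\frac{1+\xi\mathbf 1_{j=t}}{j+1}-\frac{4K}\alpha.
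\end{equation}
Finally, we use the identity
\[
\frac{t+1}{j+1}=1+\frac{t-j}{t+1}+\frac{(j-t)^2}{(j+1)(t+1)}.
\]
For $j\ne t$, its last term is at least $1/((t+1)(t+2))\ge\xi$. Since $\sum_jjx_j\le t$, the last sum in~\eqref{eq:avg} is at least $(1+\xi)/(t+1)$. This proves Theorem~\ref{thm:strict}. \qed

\subsection{A Detailed Example for the Converse Bound}\label{sec:example}

Let $\alpha=2K/5$ and $t=1$, and take the symmetric placement and a demand with distinct files. A missing subfile can be drawn as an arc $k\to j$ from its owner to the user that caches it. Call the arc \emph{one-way} if $k\notin\mc D_j$. Let $U$ be the total size of all arcs and $U_1$ that of the one-way arcs, both measured in files. A random order of the users gives the acyclic bound $R_0=U/2$.

The quantity $z_k$ measures how far one-way arcs entering $k$ can replace arcs leaving $k$ in a $k$-independent set. These two kinds of arcs have their other endpoints in disjoint sets of users. They thus give user $k$ two independent chances to contribute to the bound, and~\eqref{eq:I} reads $R\ge U/2+z/6$. If instead $z$ is small, the one-way arcs are of little use as side information, and~\eqref{eq:II} reads $R\ge U/2+U_1/2-z$. Together they give
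\[
R\ge\frac U2+\frac{U_1}{14}.
\]

For a random demand, $U/K\to1$ and $\E U_1/K\to3/5$. Theorem~\ref{thm:strict} extends the resulting estimate to all uncoded and selfish placements, and Theorem~\ref{thm:scheme} applies with $r=0$. We obtain
\[
\frac{19}{35}K-10\le\Ravg\le\left(\frac23+o(1)\right)K.
\]
For large $K$, the average load therefore lies strictly between $\Rman=(K-1)/2$ and the worst-case bound $R_{\textnormal{LB}}=4K/5-2$.

\subsection{The Achievable Scheme}\label{sec:scheme}

To prove Theorem~\ref{thm:scheme}, we generalize Example~\ref{ex:fano} and divide a random delivery problem among copies of it. Put $\nu=2^r$ and $P=\nu^2+\nu+1$.

\subsubsection{Constructing the Basic Code}

The Desarguesian projective plane of order $\nu$ has $P$ points and $P$ lines. Each line has $\nu+1$ points, each point is on $\nu+1$ lines, and two points lie on exactly one line. Its incidence matrix has rank $3^r+1$ over $\mathbb F_2$~\cite{GM}. For $r=0$ we use a triangle, which has the same properties.

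The incidence graph is regular and bipartite, so there is a bijection $x\mapsto\mc L_x$ from points to lines with $x\in\mc L_x$. Let $\Gamma$ be the digraph with an arc $x\to y$ for every $y\in\mc L_x\setminus\{x\}$. If an arc $y\to y'$ has both ends in $\mc L_x$, then $\mc L_y$ and $\mc L_x$ share two points, so $y=x$. Thus the only arcs inside $\mc L_x$ are the $\nu$ arcs leaving $x$. In particular, $\Gamma$ has no pair of opposite arcs.

Suppose that each point $x$ wants a packet $w_x$ which is cached by the other points of $\mc L_x$. Point $y$ can decode from $\bigoplus_{x:y\in\mc L_x}w_x$. Sending a basis of these $P$ sums serves all points with $3^r+1$ packets.

\subsubsection{Counting the Embeddings}

An \emph{embedding} is an injection $\varphi$ from the points to $[K]$ such that $\varphi(y)\in\mc D_{\varphi(x)}$ for every arc $x\to y$. We claim that, with probability $1-o(1)$, all disjoint $\mc I,\mc O\subseteq[K]$ with $|\mc I|+|\mc O|\le P$ satisfy
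\begin{equation}\label{eq:extension}
\bigl|\{j\notin\mc I\cup\mc O:j\in\mc D_i\text{ for all }i\in\mc I,\ \mc O\subseteq\mc D_j\}\bigr|=\bigl(\delta^{|\mc I|+|\mc O|}+o(1)\bigr)K.
\end{equation}
To see this, reveal the sets $\mc D_i$ with $i\in\mc I$ in turn, applying the hypergeometric tail bound to each intersection. For the remaining users $j$, the events $\mc O\subseteq\mc D_j$ are independent and have probability $\delta^{|\mc O|}+o(1)$. At every stage, a deviation of $K^{2/3}$ has probability $e^{-\Omega(K^{1/3})}$. There are only polynomially many pairs $(\mc I,\mc O)$, so the claim follows.

Assume~\eqref{eq:extension}. For a user $k$ and a $\nu$-set $\mc U\subseteq\mc D_k\setminus\{k\}$, let $C(k,\mc U)$ count the pairs $(\varphi,x)$ such that $\varphi$ is an embedding, $\varphi(x)=k$ and $\varphi(\mc L_x\setminus\{x\})=\mc U$. There are $P\,\nu!$ choices of $x$ and of $\varphi$ on $\mc L_x$. All of them respect the arcs inside $\mc L_x$, because these arcs all leave $x$. Placing the remaining points one at a time by~\eqref{eq:extension}, we obtain
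\begin{equation}\label{eq:count}
C(k,\mc U)=(1+o(1))\,P\,\nu!\,K^{P-\nu-1}\delta^{(P-1)\nu}
\end{equation}
uniformly in $(k,\mc U)$. Let $C_{\min}$ and $C_{\max}$ be the least and greatest of these counts.

\subsubsection{Delivery and Load}

Divide each missing subfile of user $k$, indexed by $\mc T$, equally among the $\nu$-subsets of $\mc T$. Gather the parts assigned to $\mc U$ into a block $(k,\mc U)$, which is cached by all users in $\mc U$. By symmetry, the $J=K\binom{\alpha-1}\nu$ blocks all have size $K(1-t/\alpha)B/J$.

For a suitably divisible $B$, split each block into $C_{\min}$ equal packets. Assign these to distinct pairs $(\varphi,x)$ counted by $C(k,\mc U)$, and assign zero packets to the remaining pairs. Then use the basic code once for each embedding. There are at most $JC_{\max}/P$ embeddings, so the load is at most
\[
\frac{3^r+1}P\cdot\frac{C_{\max}}{C_{\min}}\cdot K\left(1-\frac t\alpha\right).
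\]
By~\eqref{eq:count}, $C_{\max}/C_{\min}\to1$. When~\eqref{eq:extension} fails, the server sends the missing subfiles uncoded, with load $K(1-t/\alpha)$. This happens with probability $o(1)$, which proves Theorem~\ref{thm:scheme}. \qed

\section{Conclusions}\label{sec:conclusions}

We studied the symmetric FDS structure under uncoded selfish placement and uniformly random demands. When $\alpha/K$ and $t/\alpha$ are bounded away from $1$, the loss with respect to the MAN scheme grows without bound in $t$ for most demands. The bounded coding gain found by Brunero and Elia, in contrast, is specific to the worst case.

For large fixed $t$ and $\alpha/K\to\delta\in(0,1)$, the average coding gain lies between $\frac34t^{2-\log_23}$ and $t/(\ln t)^\kappa$ in the many-user limit. Its true order remains open. In particular, we do not know whether the average loss is polylogarithmic or polynomial in $t$.

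\end{document}
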